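# From Hölder Stability to Sobolev Regularity in Variational Inclusions with a Tame Set-Valued Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an inclusion $f(w,x)+F(x)\ni0$ in finite dimensions, where the graph of $F$ is closed and semialgebraic, or definable in an o-minimal structure, and $f$ is only assumed to be of class $\mathcal C^k$. Suppose that, uniformly in $w$, the points solving it to accuracy $\varepsilon$ lie in a bounded number of balls of radius $O(\varepsilon^\alpha)$, where $0<\alpha<1$ and $k\alpha>1$. We prove that every continuous branch of solutions is absolutely continuous on all segments and has its gradient in weak $L^{1/(1-\alpha)}$. It also belongs to the Besov spaces $B^\sigma_{q,\infty}$ with $\alpha<\sigma<k\alpha$ and $1/q=\sigma-\alpha$. The integrability exponents are optimal, and a branch can have infinite length when $k\alpha<1$. Under ample parameterization, the hypothesis on approximate solutions holds locally as soon as the solution mapping has a single-valued $\alpha$-Hölder localization. Applications concern semialgebraic solution operators, roots of polynomials, polyhedral variational inequalities of finite multiplicity, and uniformly convex conic programs satisfying Slater's condition.

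**Keywords.** Variational inclusions, ample parameterization, Hölder stability, Sobolev and Besov regularity, o-minimal structures, sensitivity of minimizers.

## 1. Introduction

Our subject is the dependence on $w\in\mathbb R^d$ of the solutions $x\in\mathbb R^n$ to

$$f(w,x)+F(x)\ni0, \tag{1.1}$$

where $f$ is a smooth function with values in $\mathbb R^m$ and $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. The set of solutions is denoted by $S(w)$.

Dontchev and Rockafellar [6] call (1.1) *amply parameterized* at $(w_*,x_*)\in\operatorname{gph}S$ if $\nabla_wf(w_*,x_*)$ has rank $m$. Under this condition they characterize the Lipschitz-type properties of $S$ and compute its graphical derivative. When $S$ has a Lipschitzian localization, derivatives determine the motion of the solution, since they are bounded and can be integrated along any segment of parameters.

In degenerate problems Lipschitz continuity is lost. This already happens for strongly convex quadratic programs whose active constraint gradients become dependent [15]. What usually remains is a Hölder estimate. A Hölder continuous function, however, may be nowhere differentiable, and its derivative, even if it exists almost everywhere, need not determine it. The question is whether a solution that is only Hölder stable still admits a first-order sensitivity analysis. We show that it does, provided $F$ is *tame* and $f$ is smooth enough.

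Here "tame" means definable in a fixed o-minimal structure on the real field [7], [8]. The reader may take it to mean semialgebraic, which covers the normal cone mappings of polyhedra, second-order cones and semidefinite cones. The function $f$ is not assumed to be tame, so a solution can have infinitely many singularities on a single segment.

To formulate the stability assumption, fix closed balls $W\subset\mathbb R^d$ and $U\subset\mathbb R^n$ and put

$$S_\varepsilon(w)=\{x\in U\mid \exists\,y\in f(w,x)+F(x),\ \|y\|\le\varepsilon\}. \tag{1.2}$$

**Definition 1.1** (confinement). *Let $0<\alpha\le1$. The inclusion (1.1) is $\alpha$-confined on $W\times U$ if there are constants $Q$ and $\kappa$ such that, for all $w\in W$ and $\varepsilon>0$, the set $S_\varepsilon(w)$ can be covered by $Q$ closed balls of radius $\kappa\varepsilon^\alpha$. A branch is a continuous function $s:W\to U$ with $s(w)\in S(w)$ for all $w\in W$.*

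For $Q=1$, confinement along a branch is a uniform Hölder version of calmness with respect to canonical perturbations. Larger values of $Q$ allow solutions to cross, merge or disappear.

The main result, stated in Section 2, assumes that $F$ is tame, that the inclusion is $\alpha$-confined, and that $f\in\mathcal C^k$ with $k\alpha>1$. It says that, in all orders of smoothness below $k\alpha$, every branch obeys the same Besov estimates as the function $|w_1|^\alpha$. In particular, when $\alpha<1$ the branch is absolutely continuous on segments and its gradient lies in weak $L^{1/(1-\alpha)}$. No monotonicity, constraint qualification or second-order condition is assumed.

Hölder estimates for solutions are available in many settings; see [3], [13]. The paper [12] collects the continuity and directional differentiability properties of degenerate convex programs, and [1] examines what must be added to recover Lipschitz continuity. For Lipschitzian solutions of strongly monotone inclusions, differentiation along paths is developed in [2].

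The closest predecessors of our theorem lie outside optimization. Ghisi and Gobbino [9] proved sharp weak-type estimates for derivatives of radicals of smooth functions. Parusiński and Rainer [14] proved that a continuous root of a monic polynomial of degree $D$ with $\mathcal C^{D-1,1}$ coefficients is in $W^{1,r}$ for $r<D/(D-1)$, and they asked about the weak-type endpoint. Besov estimates for particular superposition operators, such as absolute values and powers, are treated in [16]. Polynomial equations are a special case of (1.1). For them our theorem requires slightly more smoothness than [14], and it yields both the endpoint and fractional differentiability of the derivative.

Sections 3 and 4 contain the proof. Replacing a smooth function by Taylor polynomials in order to use uniform finiteness theorems is the method of Yomdin [17], [18]. Here one Taylor polynomial is used at all distances from its base point simultaneously. As a result, strong singularities of a branch can occur at only boundedly many distance scales from any given point, and this allows them to be counted.

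Section 5 shows that, under ample parameterization, confinement follows from Hölder continuity of a single-valued localization of $S$. Sections 6, 7 and 8 verify confinement for semialgebraic solution operators, for variational inequalities over polyhedra, and for convex programs with moving constraints.

Norms are Euclidean, $|A|$ is the Lebesgue measure of $A$, and $\operatorname{osc}_I x=\operatorname{diam}x(I)$. For real $k>1$, write $k=k_0+\theta$ with $k_0$ an integer and $0<\theta\le1$. Then $\mathcal C^k$ denotes the functions whose derivatives of order $k_0$ are $\theta$-Hölder. For integer $k$ this is implied by the usual meaning. We use repeatedly the following fact:

$$\text{a connected set covered by $Q$ closed balls of radius $r$ has diameter at most $2Qr$.} \tag{1.3}$$

## 2. Fractional smoothness

Smoothness will be measured by finite differences. Let $\Delta_hs(w)=s(w+h)-s(w)$, and let $\Delta_h^l$ be the $l$th iterate of $\Delta_h$. Integrals of $\Delta^l_hs(w)$ are taken over those $w$ for which $w$ and $w+lh$ both lie in the domain of $s$. Estimate (2.1) below is the definition by differences of membership in $B^\sigma_{q,\infty}$, with values $q<1$ permitted.

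**Theorem 2.1** (regularity of branches). *Let $F$ be tame with closed graph, let (1.1) be $\alpha$-confined on $W\times U$, and let $f\in\mathcal C^k(W\times U)$ with $k\alpha>1$. Then every branch $s$ has the following properties, with constants $C$ that do not depend on the branch.*

(a) *If $\alpha<\sigma<k\alpha$, $q=1/(\sigma-\alpha)$, and $l>\sigma$ is an integer, then*

$$\Big(\int\|\Delta_h^ls(w)\|^q\,dw\Big)^{1/q}\le C\|h\|^\sigma\qquad\text{for all }h\in\mathbb R^d. \tag{2.1}$$

(b) *Suppose $\alpha<1$ and put $p=1/(1-\alpha)$. On every segment $t\mapsto w_0+te$ in $W$, with $\|e\|=1$, the branch is absolutely continuous and*

$$\Big|\Big\{t\ \Big|\ \big\|\tfrac{d}{dt}s(w_0+te)\big\|>\lambda\Big\}\Big|\le C\lambda^{-p}\qquad\text{for all }\lambda>0, \tag{2.2}$$

*with $C$ independent of the segment. Moreover $s\in W^{1,r}(\operatorname{int}W)$ for $1\le r<p$, and $|\{w\mid\|\nabla s(w)\|>\lambda\}|\le C\lambda^{-p}$.*

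For example, if $\alpha<1$ and $k>1+1/\alpha$, one can take $q=1$ and $l=2$. The branch then has smoothness of order $1+\alpha$ in the mean, one full order more than its Hölder exponent. The theorem also applies along any $\mathcal C^k$ path $w(t)$ in $W$, since $f(w(t),x)$ inherits the hypotheses.

Theorem 2.1 rests on a uniform estimate for one parameter. We say that a $\mathcal C^1$ function $f$ has *Taylor bound $M$ of order $k$* if it is $M$-Lipschitz and, for every point $\zeta_0$ of its domain, some polynomial $P$ of degree less than $k$ satisfies, for all $\zeta$ in that domain,

$$\|(f-P)(\zeta)\|\le M\|\zeta-\zeta_0\|^k,\qquad \|\nabla(f-P)(\zeta)\|\le M\|\zeta-\zeta_0\|^{k-1}. \tag{2.3}$$

**Theorem 2.2** (one-parameter estimate). *Fix a tame $F$ with closed graph, a ball $U$, constants $\alpha\in(0,1]$, $Q$, $\kappa$ and $M\ge1$, a rational $k>1/\alpha$, a number $q>1/((k-1)\alpha)$, and an integer $l>\alpha+1/q$. There are $L_0\in(0,1]$ and $C$, depending only on these data, with the following property.*

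*Let $T$ be a compact interval with $0<|T|\le L_0$. Let $f$ have Taylor bound $M$ of order $k$ on $T\times U$, and let (1.1) be $\alpha$-confined there with constants $Q,\kappa$. Then every branch $x:T\to U$ satisfies*

$$\int\|\Delta_h^lx(t)\|^q\,dt\le C|h|^{1+\alpha q}. \tag{2.4}$$

*If $\alpha<1$, then $x$ is also absolutely continuous and $|\{t\mid\|x'(t)\|>\lambda\}|\le C\lambda^{-p}$ for all $\lambda>0$, where $p=1/(1-\alpha)$.*

This will be proved in Section 4.

**Proof of Theorem 2.1.** The inequalities $k\alpha>1$ and $k\alpha>\sigma$ are strict, so we may lower $k$ to a rational number. The condition $\sigma<k\alpha$ is the same as $q>1/((k-1)\alpha)$. The functions $(t,x)\mapsto f(w_0+te,x)$ have a common Taylor bound, and the corresponding inclusions are confined with common constants.

Each segment in $W$ can be covered by a bounded number of subsegments of length at most $L_0$, in such a way that every subsegment of length at most $L_0/2$ lies in one of them. Theorem 2.2 therefore gives the assertions about segments in (b). It also gives (2.4) on every segment when $l|h|\le L_0/2$. For larger $|h|$, (2.4) holds because $U$ and $W$ are bounded.

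Integration over the lines parallel to $h$ yields (2.1), since $1+\alpha q=\sigma q$. Integration of (2.2) over the lines parallel to the axes yields the weak-type bound for the partial derivatives. These therefore lie in $L^r$ for $r<p$, and absolute continuity on lines identifies them with the distributional derivatives. □

**Example 2.3** (sharpness). Let $\alpha\in(0,1)$ be rational, $d=n=m=1$, $W=[-1,1]$, and

$$F(x)=\{\operatorname{sign}(x)|x|^{1/\alpha}\},\qquad f(w,x)=-c(w).$$

The inclusion is $\alpha$-confined with $Q=1$, and its solution is $s=\operatorname{sign}(c)|c|^\alpha$.

For $c(w)=w$ the parameterization is ample and $s'\notin L^p$. By homogeneity, $\int|\Delta_h^ls|^q$ is at least a constant times $|h|^{1+\alpha q}$ for small $h$, for every $q>0$. Thus neither $p$ in (b) nor $q$ in (a) can be increased.

Next take disjoint intervals $I_j\subset W$ of length $j^{-2}$. Let $\chi_j$ be rescaled copies of one smooth cutoff function, supported in $I_j$ and equal to 1 on its middle third. With $h_j=2^{-j}$, the function

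$$c(w)=\sum_{j\ge1}h_j^k\,\chi_j(w)\sin(\pi w/h_j)$$

is of class $\mathcal C^k$. Within the middle third of $I_j$ we have $s(w+h_j)=-s(w)$, and $s$ has amplitude $h_j^{k\alpha}$. For large $j$, the $L^q$ norm of $\Delta^l_{h_j}s$ is therefore at least a constant times $j^{-2/q}h_j^{k\alpha}$, and the variation of $s$ on $I_j$ is at least a constant times $j^{-2}h_j^{k\alpha-1}$. Hence (2.1) fails for $\sigma>k\alpha$, and $s$ has infinite variation if $k\alpha<1$.

The borderline cases $\sigma=k\alpha$ and $k\alpha=1$ are not decided in this paper.

## 3. Tame approximation

In this section and the next we work in the setting of Theorem 2.2. We also fix an integer $\nu\ge2$, which will be chosen in Section 4 in terms of the data. The letters $C$ and $N$ denote constants depending only on the data and $\nu$.

Write $\gamma(t)=(t,x(t))$. For an interval $I\subset T$ and $t\in I$, the connected set $x(I)$ lies in $S_{M|I|}(t)$. Thus (1.3) gives

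$$\operatorname{osc}_Ix\le C|I|^\alpha. \tag{3.1}$$

For an integer $i\ge1$, let $e_i(I)$ be the uniform distance on $I$ from $x$ to the $\mathbb R^n$-valued polynomials of degree less than $i$. The next theorem improves on (3.1) away from a bounded number of points.

**Theorem 3.1** (approximation from one base point). *If $L_0$ is small enough, then for every $t_0\in T$ there is a set $Z(t_0)\subset T$ of at most $N$ points, containing $t_0$ and the endpoints of $T$, with the following property. Suppose that $t\in T$, that $0<2\rho\le\delta$, and that $\Omega=[t-\delta,t+\delta]$ does not meet $Z(t_0)$. Put $R=\max_{t'\in\Omega}\|\gamma(t')-\gamma(t_0)\|$. Then*

$$e_\nu([t-\rho,t+\rho])\le C\rho^\alpha\Big[\Big(\frac{R^k}{\delta}\Big)^\alpha+\Big(\frac\rho\delta\Big)^{\nu-\alpha}\Big]. \tag{3.2}$$

The proof uses the following standard facts about o-minimal structures [7], [8].

- Sets defined from tame sets by first-order formulas are tame, and tame mappings with nonempty values have tame selections.
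- A tame function on an open set is $\mathcal C^1$ outside a relatively closed tame set of lower dimension. Dimension obeys the usual formula for fibers.
- A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame function of one variable is piecewise $\mathcal C^i$ and monotone, for any given $i$. Within a tame family, the numbers of pieces are bounded.
- (Hardt triviality.) The base of a tame family of sets has a finite tame partition such that, over each part, the family is carried onto a product by a tame fiber-preserving homeomorphism.

We call a set or function *controlled* if it is a member of a tame family that depends only on the data and $\nu$. Constructions by fixed first-order formulas and by selection can be carried out in families. They therefore preserve this property, even when they involve additional real parameters.

Two lemmas are needed. The first is a familiar step in the theory of smooth parameterizations; cf. [17], [18].

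**Lemma 3.2** (derivatives of controlled functions). *Let $\psi$ be a controlled real function on a bounded open interval $J$. There is a set $Z$ of at most $N$ points such that, whenever $\Omega=[t-\delta,t+\delta]\subset J\setminus Z$, the function $\psi$ is $\nu$ times continuously differentiable on $\Omega$ and*

$$|\psi^{(i)}(t')|\le C\delta^{-i}\operatorname{osc}_\Omega\psi\qquad\text{for }|t'-t|\le\delta/2,\ \ 1\le i\le\nu.$$

**Proof.** Choose $Z$ so that, on each component of $J\setminus Z$, the derivatives of orders $1,\dots,\nu+1$ exist, are continuous and have constant sign, possibly zero. Then $|\psi^{(i)}|$ is monotone there for $1\le i\le\nu$. Put $\eta=\delta/(2\nu)$. Integrating $\psi^{(i)}$ from $t'$ toward the side on which its modulus is larger gives

$$\eta\,|\psi^{(i)}(t')|\le\operatorname{osc}_{[t'-\eta,t'+\eta]}\psi^{(i-1)}.$$

By induction, the stated bound for $\psi^{(i)}$ holds when $|t'-t|\le\delta-i\eta$. □

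The second lemma is a uniform version of the finite-length property of tame moving sets, due to Daniilidis and Drusvyatskiy [4]. Its proof uses the selection argument of Kurdyka [11].

**Lemma 3.3** (speed of controlled moving sets). *Let $t\mapsto Y_t$ be a controlled mapping on a bounded open interval $J$, whose values are nonempty compact subsets of the ball of radius 2 about the origin in $\mathbb R^{n+m}$. There is a set $Z$ of at most $N$ points such that, whenever $[t-\delta,t+\delta]\subset J\setminus Z$,*

$$\operatorname{dist}(u,Y_t)\le C|t'-t|/\delta\qquad\text{for }|t'-t|\le\delta/2,\ \ u\in Y_{t'}.$$

**Proof.** Let $O$ be the open ball of radius 3, and put $\phi(t,u)=\operatorname{dist}(u,Y_t)$ on $J\times O$. This function is bounded and 1-Lipschitz in $u$. Let $\Sigma$ be the set of points having no neighborhood on which $\phi$ is $\mathcal C^1$. Then $\dim\Sigma\le n+m$.

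Only finitely many slices $\Sigma_t$ can have interior. The corresponding values of $t$ form a controlled set, so their number is bounded, and we put them in $Z$. At any other $t$, the function $\phi(\cdot,u)$ is continuous for a dense set of $u$, and hence for all $u$ by the Lipschitz property. For such $t$ define

$$v(t)=\sup\{|\partial_t\phi(t,u)|\mid u\in O\setminus\Sigma_t\}\in[0,\infty].$$

Given $A>0$, select $u(t)\in O\setminus\Sigma_t$ with $|\partial_t\phi(t,u(t))|\ge\frac12\min\{v(t),A\}$. The selection can be taken from one tame family in which $A$ is a parameter. With $\psi(t)=\phi(t,u(t))$, the chain rule gives

$$\tfrac12\min\{v(t),A\}\le|\psi'(t)|+\|u'(t)\|$$

outside a finite set. The function $\psi$ and the coordinates of $u$ are bounded and have a bounded number of monotone pieces. So the integral of the right side is at most $C$, independently of $A$. Letting $A\to\infty$ gives $\int_Jv\le C$.

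In particular, $v$ is finite outside a bounded number of points. Enlarge $Z$ so that $v$ is finite and monotone on each component of $J\setminus Z$. If $[t-\delta,t+\delta]\subset J\setminus Z$, monotonicity and the integral bound give $v\le C/\delta$ on $[t-\delta/2,t+\delta/2]$.

For a dense set of $u$, the line $J\times\{u\}$ meets $\Sigma$ in finitely many points. For these $u$, integration yields

$$|\phi(t',u)-\phi(t,u)|\le C|t'-t|/\delta.$$

The inequality extends to all $u\in O$ by continuity, and we apply it to $u\in Y_{t'}$. □

**Proof of Theorem 3.1.** Let $P$ be the polynomial in (2.3) for $\zeta_0=\gamma(t_0)$. Put $g=P-f$ and $\varrho(t,z)=\|(t,z)-\gamma(t_0)\|$, and define

$$A_t=\{z\in U\mid \exists\,y\in P(t,z)+F(z),\ \|y\|\le M\varrho(t,z)^k\},\qquad t\in T.$$

These sets are compact. Since $k$ is rational, the mapping $t\mapsto A_t$ is controlled. The parameters of its family are the endpoints of $T$, the point $\gamma(t_0)$ and the coefficients of $P$. We have $x(t)\in A_t$, as the choice $y=g(t,x(t))$ shows. Conversely, (2.3) gives

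$$z\in A_t\ \Longrightarrow\ z\in S_\varepsilon(t)\quad\text{for }\varepsilon=2M\varrho(t,z)^k. \tag{3.3}$$

*Step 1: a thin controlled tube around the branch.* Let $X_t$ be the connected component of $A_t$ containing $x(t)$. Being tame and connected, it is path connected. For $t\ne t_0$ put $R_t=\varrho(t,x(t))>0$.

Follow a path in $X_t$ from $x(t)$, and stop it if its distance from $x(t)$ reaches $R_t$. By (3.3), the part traversed lies in $S_\varepsilon(t)$ with $\varepsilon=2M(2R_t)^k$. Its diameter is therefore at most $C_1R_t^{k\alpha}$, with $C_1$ depending only on the data. By (3.1) and $k\alpha>1$, we can fix $L_0$ so small that always $R_t\le1$ and $C_1R_t^{k\alpha}<R_t$. Then the path is never stopped, and

$$\|z-x(t)\|\le C_1R_t^{k\alpha}<R_t\qquad\text{for all }z\in X_t. \tag{3.4}$$

Apply Hardt triviality to the whole family of sets $A_t$, with base consisting of $t$ and the parameters. Over each part of the base, the components of the fibers are the fibers of finitely many tame sets. A continuous section over an interval stays in one of those sets. Thus, after removal of at most $N$ points including $t_0$ and the endpoints, $T$ splits into open intervals $J$ on each of which $t\mapsto X_t$ is controlled.

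*Step 2: normalization.* On each such $J$, choose a controlled selection $\xi(t)\in X_t$ and define the positive controlled functions

$$b(t)=\max_{z\in X_t}M\varrho(t,z)^k,\qquad a(t)=\operatorname{diam}X_t+b(t).$$

The sets

$$Y_t=\Big\{\Big(\frac{z-\xi(t)}{a(t)},\frac{y}{b(t)}\Big)\ \Big|\ z\in X_t,\ y\in P(t,z)+F(z),\ \|y\|\le M\varrho(t,z)^k\Big\}$$

satisfy the hypotheses of Lemma 3.3. Let $Z(t_0)$ consist of the points removed in Step 1, the points given by Lemma 3.3 for $Y$, and those given by Lemma 3.2 for $a$, $b$ and the coordinates of $\xi$, on all the intervals $J$. Its cardinality is bounded.

Now let $t,\rho,\delta,\Omega,R$ be as in the statement, and put $I=[t-\rho,t+\rho]$. Then $\Omega$ lies in one interval $J$, and $\delta\le R\le1$. By (3.1) and (3.4),

$$\sup_\Omega a\le CR^{k\alpha},\qquad \sup_\Omega b\le CR^k,\qquad \operatorname{osc}_\Omega\xi\le C\min\{R,\ \delta^\alpha+R^{k\alpha}\}. \tag{3.5}$$

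*Step 3: transport to a single parameter value.* Let $t'\in I$ and $y'=g(t',x(t'))$. The pair $(x(t'),y')$ determines a point of $Y_{t'}$. By Lemma 3.3, this point is within $C\rho/\delta$ of a point of $Y_t$, determined by some pair $(z,y)$.

By Lemma 3.2 and (3.5), the increments of $a$, $b$ and $\xi$ between $t$ and $t'$ are at most $C\rho/\delta$ times $R^{k\alpha}$, $R^k$ and $R$, respectively. Undoing the normalization, we get

$$\big\|z-[x(t')-\xi(t')+\xi(t)]\big\|\le CR^{k\alpha}\frac\rho\delta,\qquad \|y-y'\|\le CR^k\frac\rho\delta. \tag{3.6}$$

Since $\rho\le R\rho/\delta$, it follows that $\|(t,z)-\gamma(t')\|\le CR\rho/\delta$. Both of these points are within $2R$ of $\gamma(t_0)$, so $\|\nabla g\|\le CR^{k-1}$ on the segment joining them. Hence

$$\|y-g(t,z)\|\le\|y-y'\|+\|g(t',x(t'))-g(t,z)\|\le CR^k\rho/\delta=:\varepsilon.$$

But $y-g(t,z)\in f(t,z)+F(z)$, so $z\in S_\varepsilon(t)$.

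Neither $t$ nor $\varepsilon$ depends on $t'$. By confinement and (3.6), the connected set $\{x(t')-\xi(t')+\xi(t)\mid t'\in I\}$ is covered by $Q$ balls of radius $\kappa\varepsilon^\alpha+CR^{k\alpha}\rho/\delta$. Therefore

$$\operatorname{osc}_I(x-\xi)\le CR^{k\alpha}(\rho/\delta)^\alpha.$$

Finally, by Lemma 3.2 and (3.5), $\xi$ differs on $I$ from its Taylor polynomial of degree $\nu-1$ at $t$ by at most $C(\delta^\alpha+R^{k\alpha})(\rho/\delta)^\nu$. Adding the last two estimates proves (3.2). □

## 4. Counting singular intervals

For $j\ge0$ put $\rho_j=2^{-j}|T|$, and divide $T$ into closed *cells* of length $\rho_j$. For $j\ge1$ let $\mathcal I_j$ consist of the intervals $[t-\rho_j,t+\rho_j]$ centered at the interior grid points. Thus $\mathcal I_1=\{T\}$. Define

$$\beta(T)=1,\qquad \beta(I)=\rho_j^{-\alpha}e_\nu(I)\quad\text{for }I\in\mathcal I_j,\ j\ge2.$$

By (3.1), $\beta\le C$. We will count the intervals on which $\beta$ is large in terms of the discrete energy

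$$E_j=\sum_{D}\omega(D),\qquad \omega(D)=\frac{(\operatorname{diam}\gamma(D))^{k'}}{\rho_j^{\,k'-1}},\qquad k'=\frac k{k-1},$$

where $D$ runs through the cells of level $j$. Each $E_j$ is finite. A bound independent of $j$ will come out of the count itself.

**Theorem 4.1** (number of singular intervals). *Let*

$$q_1=\frac1{(k-1)\alpha}+\frac1{\nu-\alpha}.$$

*For all $j\ge1$ and $0<\tau\le1$,*

$$\#\{I\in\mathcal I_j\mid\beta(I)>\tau\}\le C(1+E_j)\,\tau^{-q_1}. \tag{4.1}$$

The link with Theorem 3.1 is an elementary observation.

**Lemma 4.2** (many points give many scales). *If a finite set $A\subset\mathbb R$ has more than $7^{K-1}$ elements, then it contains distinct points $t_0,t_1,\dots,t_K$ with $|t_i-t_0|>3|t_{i+1}-t_0|$ for $1\le i<K$.*

**Proof.** Put $A_1=A$. Divide the convex hull of $A_i$ into seven equal intervals, and let $A_{i+1}$ be the part of $A_i$ in a most populated one. Then $A_K$ has at least two elements. Take $t_0\in A_K$, and let $t_i$ be a point of $A_i$ farthest from $t_0$. For $i<K$ we have

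$$|t_i-t_0|\ge\tfrac12\operatorname{diam}A_i\ge\tfrac72\operatorname{diam}A_{i+1}\ge\tfrac72|t_{i+1}-t_0|>0.\qquad□$$

**Proof of Theorem 4.1.** We may assume $j\ge2$. Write $\rho=\rho_j$, let $C_0\ge1$ and $N$ be the constants of Theorem 3.1, and put

$$\eta=\Big(\frac\tau{2C_0}\Big)^{1/\alpha},\qquad \Lambda=2\Big(\frac{2C_0}\tau\Big)^{1/(\nu-\alpha)},\qquad \theta=\Big(\frac\eta4\Big)^{1/(k-1)}.$$

In the situation of that theorem,

$$R^k\le\eta\delta\ \text{ and }\ \delta\ge\Lambda\rho\quad\Longrightarrow\quad e_\nu([t-\rho,t+\rho])\le\tau\rho^\alpha. \tag{4.2}$$

Go through the cells from left to right, adding their weights $\omega(D)$. Whenever the running sum exceeds $\theta$, mark the current cell and restart the sum. At most $E_j/\theta$ cells are marked. The unmarked cells form at most $1+E_j/\theta$ intervals, called *blocks*, each of weight at most $\theta$. If $H$ is a union of consecutive cells in one block, Hölder's inequality gives

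$$(\operatorname{diam}\gamma(H))^k\le\Big(\sum_{D\subset H}\omega(D)^{1/k'}\rho^{1/k}\Big)^k\le\theta^{k-1}|H|=\frac\eta4|H|. \tag{4.3}$$

Call an interior grid point $t$ *singular* if $\beta([t-\rho,t+\rho])>\tau$. Fix a block $B$, and let $A$ be a maximal set of singular points in $B$ with mutual distances at least $2\Lambda\rho$. Then $B$ contains at most $(4\Lambda+1)\#A$ singular points. We claim that $\#A\le7^{N+2}$.

Take distinct $t_0,t\in A$ and put $\delta=|t-t_0|/2\ge\Lambda\rho$. Suppose that $\Omega=[t-\delta,t+\delta]$ misses both $Z(t_0)$ and the endpoints of $B$. Then $\Omega\subset B$. The convex hull of $\Omega\cup\{t_0\}$ lies in a union of consecutive cells of $B$ of length at most $3\delta+\rho\le4\delta$. By (4.3), $R^k\le\eta\delta$, and (4.2) contradicts the singularity of $t$.

Consequently some $z\in Z(t_0)\cup\partial B$ satisfies $|t-z|\le|t-t_0|/2$, and then

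$$\tfrac23|z-t_0|\le|t-t_0|\le2|z-t_0|.$$

So for every $t_0\in A$, the distances from $t_0$ to the other points of $A$ lie in $N+2$ intervals of the form $[r,3r]$. Lemma 4.2 with $K=N+3$ proves the claim.

Every grid point belongs to a block or is an endpoint of a marked cell. The number of singular points is therefore at most $C\Lambda(1+E_j/\theta)$, which gives (4.1). □

**Proof of Theorem 2.2.** Interpret $p$ as $\infty$ if $\alpha=1$. The assumption $k\alpha>1$ gives

$$\frac1{(k-1)\alpha}<k'<p.$$

Choose $\nu\ge\max\{l,2\}$ so large that $q_1<\min\{q,k'\}$, and fix $\bar q\in(k',p)$. Since $\beta\le C$, integration of (4.1) with respect to $\tau$ gives, for each fixed $r>q_1$,

$$\sum_{I\in\mathcal I_j}\beta(I)^r\le C(1+E_j). \tag{4.4}$$

*Step 1: lowering the degree.* We use the telescoping argument behind Marchaud's inequality [5]. For $I\in\mathcal I_j$ choose a chain

$$I=I^j\subset I^{j-1}\subset\dots\subset I^1=T,\qquad I^i\in\mathcal I_i.$$

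Let $\pi_i$ be a best approximation to $x$ on $I^i$ of degree less than $\nu$, and let $\pi_0$ be a constant equal to one value of $x$. On $I^i$, the polynomial $\pi_i-\pi_{i-1}$ is bounded by $2e_\nu(I^{i-1})$ if $i\ge2$, and by $C\rho_1^\alpha$ if $i=1$. By equivalence of norms on polynomials, its derivative of order $\mu$ is bounded by $C\rho_i^{-\mu}$ times the same quantity. Taylor expansion of $\pi_j$ on $I$ now gives, for $1\le\mu\le\nu$,

$$e_\mu(I)\le C\sum_{i=1}^j2^{-(j-i)\mu}\rho_i^\alpha\,\beta(I^i).$$

A member of $\mathcal I_i$ contains at most $2^{j-i+1}$ members of $\mathcal I_j$. With $r_0=\min\{1,r\}$, the $r_0$th power of the $\ell^r$ quasi-norm is subadditive. Hence (4.4) implies

$$\Big(\sum_{I\in\mathcal I_j}e_\mu(I)^r\Big)^{r_0/r}\le C\sum_{i=1}^j\Big[2^{(j-i)(1/r-\mu)}\rho_i^\alpha(1+E_i)^{1/r}\Big]^{r_0}. \tag{4.5}$$

*Step 2: bounding the energy.* Put $E_j^*=\max_{1\le i\le j}E_i$. Each cell $D$ of level $j$ lies in some $I\in\mathcal I_j$, and then $\operatorname{diam}\gamma(D)\le\rho_j+2e_1(I)$. Use Hölder's inequality, with $k'<\bar q$ and $|T|\le1$, and then (4.5) with $\mu=1$ and $r=\bar q$. This gives

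$$E_j^{1/k'}\le1+C\rho_j^{1/\bar q-1}\Big(\sum_{I\in\mathcal I_j}e_1(I)^{\bar q}\Big)^{1/\bar q}\le1+C(1+E_j^*)^{1/\bar q}\sum_{i=1}^j\rho_i^{\alpha-1+1/\bar q}.$$

The last sum is bounded because $\bar q<p$. Thus $E_j^*\le C(1+E_j^*)^{k'/\bar q}$. Since $E_j^*$ is finite and $k'/\bar q<1$, we conclude that $E_j\le C$ for all $j$.

Return to (4.5) and write $\rho_i^\alpha=2^{(j-i)\alpha}\rho_j^\alpha$. Summing a geometric series, we obtain

$$\sum_{I\in\mathcal I_j}e_\mu(I)^r\le C\rho_j^{\alpha r}\qquad\text{if } r>q_1\text{ and }\alpha+1/r<\mu\le\nu. \tag{4.6}$$

*Step 3: finite differences.* If $l|h|>|T|/2$, then (2.4) follows from (3.1). If $0<l|h|\le|T|/2$, choose $j\ge1$ with $l|h|\le\rho_j<2l|h|$. The points $t,t+h,\dots,t+lh$ lie in some $I\in\mathcal I_j$, and $\|\Delta_h^lx(t)\|\le2^le_l(I)$. By (4.6),

$$\int\|\Delta_h^lx\|^q\le C\rho_j\sum_{I\in\mathcal I_j}e_l(I)^q\le C|h|^{1+\alpha q}.$$

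*Step 4: the derivative.* Let $\alpha<1$, and let $x_j$ be the piecewise affine interpolant of $x$ on the grid of level $j$. Put $u_0=\|x_0'\|$ and $u_j=\|x_j'-x_{j-1}'\|$ for $j\ge1$. A cell $I$ of level $j-1$ belongs to $\mathcal I_j$, and $u_j\le2e_2(I)/\rho_j$ on it. From (3.1), and from (4.6) with $\mu=2$ and $r=\bar q$, we get for all $j\ge0$

$$\|u_j\|_{L^\infty}\le C\rho_j^{\alpha-1},\qquad \|u_j\|_{L^{\bar q}}\le C\rho_j^{\alpha-1+1/\bar q}.$$

The second bound is summable, and $x_j\to x$ uniformly. Hence $x$ is absolutely continuous and $\|x'\|\le\sum_ju_j$ almost everywhere.

Given $\lambda>0$, put $\rho_*=(A/\lambda)^p$. If the constant $A$ is large enough, then

$$\sum_{\rho_j>\rho_*}u_j\le C\rho_*^{\alpha-1}=C\lambda/A\le\lambda/2.$$

Chebyshev's inequality for the remaining terms yields

$$|\{\|x'\|>\lambda\}|\le C\lambda^{-\bar q}\rho_*^{(\alpha-1)\bar q+1}\le C\lambda^{-p}.\qquad□$$

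## 5. Hölderian localization

Confinement involves perturbations of the right side of (1.1). The guiding idea of [6] is that an ample parameterization can imitate such perturbations. This lets us express the hypothesis through $S$ alone.

Recall that $S$ has a *single-valued localization* $s$ at $w_*$ for $x_*$ if $x_*\in S(w_*)$ and, for some neighborhood $U_0$ of $x_*$, one has $S(w)\cap U_0=\{s(w)\}$ for all $w$ near $w_*$.

**Theorem 5.1** (criterion for Hölderian localization). *Let $F$ be tame with closed graph, let $0<\alpha<1$, and let $f$ be of class $\mathcal C^k$ near $(w_*,x_*)$ with $k\alpha>1$. Suppose that (1.1) is amply parameterized at $(w_*,x_*)$ and that $S$ has a single-valued localization $s$ there. Then the following are equivalent:*

(i) *$s$ is $\alpha$-Hölder on a neighborhood of $w_*$;*

(ii) *in some ball around $w_*$, $s$ is absolutely continuous on every segment and satisfies (2.2) with $p=1/(1-\alpha)$ and a common constant.*

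*When they hold, all the conclusions of Theorem 2.1 are valid for $s$ on a ball around $w_*$.*

**Proof.** Assume (i), and let $B=\nabla_wf(w_*,x_*)$. Following [6; Lemma 2.4], we apply the classical implicit function theorem, here to the equation

$$f(w+B^\top u,x)=f(w,x)-y$$

in the unknown $u\in\mathbb R^m$. Since $BB^\top$ is invertible, there is a $\mathcal C^1$ solution $u(w,x,y)$ near $(w_*,x_*,0)$ that vanishes when $y=0$. Thus $w'=w+B^\top u(w,x,y)$ satisfies $\|w'-w\|\le C\|y\|$.

Take balls $W$ and $U$ around $w_*$ and $x_*$, and a number $\varepsilon_0>0$, all sufficiently small and with $s(W)\subset U$. Let $w\in W$, $\varepsilon\le\varepsilon_0$ and $x\in S_\varepsilon(w)$, with $y$ as in (1.2). Then $x\in S(w')\cap U_0$, so $x=s(w')$ and $\|x-s(w)\|\le C\varepsilon^\alpha$. For $\varepsilon>\varepsilon_0$ the same bound holds with a larger constant, because $U$ is bounded. The inclusion is therefore $\alpha$-confined, and Theorem 2.1 applies.

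Conversely, under (ii) the increment of $s$ along a segment of length $h$ is at most

$$\int_0^\infty\min\{h,C\lambda^{-p}\}\,d\lambda=C'h^{1-1/p}=C'h^\alpha.\qquad□$$

Ampleness cannot be omitted. Every closed subset of $\mathbb R^2$ is the zero set of a $\mathcal C^\infty$ function $f$. With $F\equiv\{0\}$, the mapping $S$ can thus be a nowhere differentiable $\alpha$-Hölder function.

## 6. Application to semialgebraic solution operators

Many problems are specified by finitely many coefficients $c$, and their solution set $\Xi(c)$ depends semialgebraically on them. Examples are linear, quadratic, semidefinite and polynomial programs, linear complementarity problems, and finite games. When the solution sets are finite and the graph is compact, confinement of some order is automatic.

**Theorem 6.1** (smooth data in a semialgebraic problem). *Let $\Xi:\mathbb R^m\rightrightarrows\mathbb R^n$ have compact semialgebraic graph and finite, possibly empty, values. There is $\alpha\in(0,1]$, depending only on $\Xi$, with the following property. If $c\in\mathcal C^k(W;\mathbb R^m)$ with $k\alpha>1$, then every continuous $s$ with $s(w)\in\Xi(c(w))$ on $W$ satisfies the conclusions of Theorem 2.1. If $\Xi$ is single-valued and $\alpha$-Hölder on its domain, that value of $\alpha$ can be used.*

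**Proof.** Take $f(w,x)=-c(w)$, $F=\Xi^{-1}$, and a ball $U$ containing the range of $\Xi$. Then $S_\varepsilon(w)=\Xi(B_\varepsilon(c(w)))$, where $B_\varepsilon(c)$ is the closed ball of radius $\varepsilon$ around $c$. The last assertion follows at once.

In general, Hardt triviality bounds the number of components of $\Xi(B_\varepsilon(c))$ uniformly in $c\in\mathbb R^m$ and $\varepsilon>0$. It also shows that the supremum $D(\varepsilon)$ of their diameters, taken over all $c$, is a semialgebraic function of $\varepsilon$. This function is bounded.

We claim that $D(\varepsilon)\to0$ as $\varepsilon\searrow0$. Otherwise there are $\varepsilon_i\to0$, points $c_i$, and compact connected subsets of $\Xi(B_{\varepsilon_i}(c_i))$ whose diameters stay away from zero. Along a subsequence, $c_i\to c$ and these sets converge in the Hausdorff metric. Their limit is a connected subset of $\Xi(c)$ with positive diameter, which is impossible.

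The Łojasiewicz inequality now gives $D(\varepsilon)\le\kappa\varepsilon^\alpha$ for some $\kappa$ and some $\alpha\in(0,1]$. Hence the inclusion is $\alpha$-confined. □

Suppose, for instance, that the optimal solution of a semidefinite program is unique and continuous on a compact semialgebraic set of data. Then it is absolutely continuous along every $\mathcal C^\infty$ arc in that set, whether or not strict complementarity or nondegeneracy holds.

For polynomial equations the exponent is explicit.

**Corollary 6.2** (roots of polynomials). *Let $P_w$ be a monic complex polynomial of degree $D\ge2$ whose coefficients belong to $\mathcal C^k(W)$ for some real $k>D$. Then every continuous root $s:W\to\mathbb C$ satisfies the conclusions of Theorem 2.1 with $\alpha=1/D$. In particular, $\nabla s$ belongs to weak $L^{D/(D-1)}$. If $k>D+1$, then also*

$$\int|\Delta_h^2s(w)|\,dw\le C\|h\|^{1+1/D}.$$

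**Proof.** Identify $\mathbb C$ with $\mathbb R^2$, and take $f(w,x)=P_w(x)$, $F\equiv\{0\}$, and a disk $U$ containing all the roots. If $|P_w(x)|\le\varepsilon$, then $x$ is within $\varepsilon^{1/D}$ of one of the $D$ roots. Theorem 2.1 applies. □

This answers the endpoint question of [14] for coefficients of any smoothness greater than $D$. It does not cover the class $\mathcal C^{D-1,1}$ in which the question was posed.

## 7. Application to variational inequalities

Let $F=N_K$ be the normal cone mapping of a polyhedral convex set $K\subset\mathbb R^n$, and let $f$ be $\mathcal C^\infty$ near a point $(w_*,x_*)\in\operatorname{gph}S$. In this case confinement can be deduced from the unperturbed function $f(w_*,\cdot)$, whatever the parameterization.

For a face $\Phi$ of $K$ containing $x_*$, let $L_\Phi$ be the subspace parallel to $\Phi$, and let $\Pi_\Phi$ be the orthogonal projection onto it. Take the ring of $\mathcal C^\infty$ germs at $x_*$ on $x_*+L_\Phi$, and form its quotient by the ideal generated by the components of $\Pi_\Phi f(w_*,\cdot)$. The real dimension $\mu_\Phi$ of this quotient is the *multiplicity* of the face. It is 0 if $\Pi_\Phi f(w_*,x_*)\ne0$, and it is 1 at a nonsingular zero.

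**Theorem 7.1** (finite multiplicity). *In this setting, suppose that $\mu=\max_\Phi\mu_\Phi$ is finite. Then (1.1) is $(1/\mu)$-confined on $W\times U$ for all small enough balls $W$ and $U$ around $w_*$ and $x_*$. Every branch there satisfies the conclusions of Theorem 2.1 with $\alpha=1/\mu$ and arbitrarily large $k$.*

**Proof.** The smallest face containing $x_*$ has positive multiplicity, so $\mu\ge1$. As in Theorem 5.1, it suffices to consider small $\varepsilon$. If $U$ is small, each $x\in S_\varepsilon(w)$ lies in the relative interior of a face $\Phi$ containing $x_*$. Since $N_K(x)\perp L_\Phi$, we have $\|\Pi_\Phi f(w,x)\|\le\varepsilon$. Faces with $\mu_\Phi=0$ contribute no points when $W$, $U$ and $\varepsilon$ are small.

For the other faces we use the Malgrange preparation theorem [10; Chapter IV]. It states that the smooth germs in $(w,x)\in\mathbb R^d\times(x_*+L_\Phi)$ form a module with $\mu_\Phi$ generators over the smooth germs in $(w,y)$, acting through $y=\Pi_\Phi f(w,x)$. By the Cayley–Hamilton theorem, each coordinate $x_i$ therefore satisfies a monic equation of degree $\mu_\Phi$ whose coefficients are smooth functions of $(w,\Pi_\Phi f(w,x))$.

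Replacing the second argument by 0 changes the value of this polynomial by at most $C\varepsilon$. Thus $x_i$ is within $(C\varepsilon)^{1/\mu_\Phi}$ of one of $\mu_\Phi$ numbers that depend only on $w$, $i$ and $\Phi$. The points contributed by $\Phi$ are therefore covered by $\mu_\Phi^n$ balls of radius $C\varepsilon^{1/\mu}$. There are finitely many faces, so confinement follows. □

## 8. Application to minimization with moving constraints

Although $F$ in (1.1) does not depend on $w$, moving constraints can be treated by placing their values and gradients in $f$. Consider the problem

$$\text{minimize }\varphi(w,x)\quad\text{subject to }G(w,x)\in K, \tag{8.1}$$

where $K$ is now a tame closed convex cone with polar $K^\circ$. We assume that $\varphi$ and $G$ are of class $\mathcal C^{k+1}$ on $W\times U$ for every ball $U$. We also assume that, for each $w\in W$, the functions $\langle v,G(w,\cdot)\rangle$ with $v\in K^\circ$ are convex, and that Slater's condition holds: $G(w,x)\in\operatorname{int}K$ for some $x$. The Lagrange multipliers need not be unique.

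**Theorem 8.1** (regularity of minimizers). *In this setting, suppose that for some $c>0$ and $0<\alpha\le1/2$,*

$$\varphi(w,x')\ge\varphi(w,x)+\langle\nabla_x\varphi(w,x),x'-x\rangle+c\|x'-x\|^{1/\alpha} \tag{8.2}$$

*for all $w\in W$ and $x,x'\in\mathbb R^n$. If $k\alpha>1$, then the unique minimizer $s(w)$ in (8.1) satisfies the conclusions of Theorem 2.1. In particular, in the strongly convex case $\alpha=1/2$ with $k>3$,*

$$\int\|\Delta_h^2s(w)\|\,dw\le C\|h\|^{3/2}.$$

**Proof.** Existence and uniqueness of the minimizer follow from (8.2), and multipliers exist by Slater's condition. A Slater point $\hat x$ for one parameter remains strictly feasible, with a fixed margin $\delta>0$, for nearby parameters. There (8.2) bounds $s(w)$, and every multiplier $\bar v$ satisfies $\delta\|\bar v\|\le\varphi(w,\hat x)-\varphi(w,s(w))$. By compactness of $W$, all the minimizers lie in one ball $U$, and all the multipliers have norm at most some constant $A$.

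Define the closed tame set

$$\mathcal K=\{(a,z,B)\mid \exists\,v\in N_K(z),\ \|v\|\le A,\ a+B^\top v=0\}.$$

With $f=(\nabla_x\varphi,G,\nabla_xG)$ and $F\equiv-\mathcal K$, the point $s(w)$ solves (1.1).

Fix $w$ and omit it from the notation. Put $\bar x=s(w)$ and $L(x,v)=\varphi(x)+\langle v,G(x)\rangle$, and let $\bar v$ be a multiplier at $\bar x$. If $x\in S_\varepsilon(w)$, there are $z$ and $v\in N_K(z)$ with

$$\|v\|\le A,\qquad \|z-G(x)\|\le\varepsilon,\qquad \|\nabla_xL(x,v)\|\le(1+A)\varepsilon.$$

Both $L(\cdot,v)$ and $L(\cdot,\bar v)$ satisfy the inequality (8.2). Apply it to the first at $x$ and to the second at $\bar x$, and add. The result is

$$2c\|x-\bar x\|^{1/\alpha}\le\langle v-\bar v,\,G(\bar x)-G(x)\rangle+\langle\nabla_xL(x,v),\,x-\bar x\rangle.$$

Monotonicity of $N_K$ gives $\langle v-\bar v,G(\bar x)-z\rangle\le0$. The right side is therefore at most $2A\varepsilon+(1+A)\varepsilon\operatorname{diam}U$, so that $\|x-s(w)\|\le C\varepsilon^\alpha$.

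This proves confinement. Applied to $x=s(w')$ with $\varepsilon=C\|w'-w\|$, it also shows that $s$ is continuous. Thus $s$ is a branch, and Theorem 2.1 applies. □

The exponent $p=2$ in (2.2) cannot be improved for strongly convex quadratic programs, as a variant of Robinson's example [15] shows. Project the point $(0,1)$ onto the set defined by

$$x_2+(w_2x_1-w_1)\le0,\qquad x_2-(w_2x_1-w_1)\le0.$$

For $w_2\ne0$ and $|w_1|\le w_2^2$, the projection is $(w_1/w_2,0)$. On the line with $w_2$ fixed, its derivative therefore has norm $1/|w_2|$ throughout an interval of length $2w_2^2$.
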